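# The Worst-Case Growth Rate of Complementarity Branching in Bilevel Linear Programming Is 2

Claude

*Autonomous unpublished manuscript*

We construct Bilevel Linear Programming (BLP) problems with at most $m$ complementarity conditions for which every branch and bound tree that branches on those conditions has $2^{m-o(m)}$ leaves. Complete enumeration has $2^m$. For each fixed $\varepsilon>0$ and all large $m$, the bound $2^{(1-\varepsilon)m}$ holds with data in $\{-1,0,1\}$, with at most $\varepsilon m$ lower variables, and with all disjunctive cuts of rank up to $\delta(\varepsilon)m$ added at every node. A single weighted linear program finds an optimal solution of each of these problems.

---

A BLP problem has an upper decision maker, who chooses $x$, and a lower decision maker, who replies with $y$:

$$
\begin{aligned}
&\max_x\ c_1\cdot x+d_1\cdot y\\
&\text{where } y \text{ solves:}\\
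&\quad\max\ d_2\cdot y\\
&\quad\text{such that: } Ax+By\le b,\quad x,y\ge0.
\end{aligned}
\tag{1}
$$

Ties in the lower problem are resolved in favor of the upper one. We write $S$ for the set of points $(x,y)$ satisfying the linear constraints.

Ben-Ayed and Blair [1990] gave counterexamples to two BLP algorithms, one of them the Grid Search Algorithm (GSA) of Bard [1983]. They also reduced the knapsack problem to BLP, and concluded by analogy with integer programming that one should turn to branching. Much more is now known about hardness. BLP is strongly NP-hard [Hansen, Jaumard and Savard 1992], and its decision version is in NP [Buchheim 2023] and is NP-complete with one upper variable [Sugishita and Carvalho 2025]. Here we ask how much the recommended remedy can achieve. If the lower problem has $m$ complementarity conditions, one can try all $2^m$ ways of satisfying them, as in Theorem 3.1 of Buchheim and Duer [2026]. Can a good rule for branching on these conditions guarantee a smaller base?

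Exponential lower bounds for branching in integer programming go back to Jeroslow [1974] and Chvátal [1980]. Dey, Dubey and Molinaro [2023] give 0-1 programs in $\nu$ variables that need $2^\nu$ leaves. However, the device by which Ben-Ayed and Blair express a 0-1 variable uses at least two complementarity conditions, and no bound transferred through it can have a base above $\sqrt2$ (Section 1). Counting the vertices of the lower problem's dual cannot give base 2 either, since a polyhedron with $m$ facets has $O(1.62^m)$ vertices by the Upper Bound Theorem [McMullen 1970]. We know of no earlier determination of the base.

We prove that it is 2. The problems we use have only $2^{o(m)}$ dual vertices, so branching on them loses almost the entire exponent to vertex enumeration. Section 1 defines the algorithms covered. Section 2 turns a system of linear inequalities into a BLP problem, Section 3 constructs the system, and Section 4 proves the bound.

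## 1. The Complementarity Branching Algorithm

The Kuhn-Tucker formulation of (1) maximizes $c_1\cdot x+d_1\cdot y$ over the linear system

$$
Ax+By+z=b,\qquad B^Tu-t=d_2,\qquad x,y,z,u,t\ge0,
\tag{2}
$$

subject to $y_it_i=0$ and $z_iu_i=0$. Constraints that do not contain $y$ need no multiplier and are given none. We call $(y_i,t_i)$ and $(z_i,u_i)$ the *pairs*. A point *satisfies* a pair if one of its two members is zero.

A *tree* is a rooted binary tree in which each internal node selects a pair not selected by any ancestor. One child sets the first member to zero and the other child sets the second member to zero. The polyhedron of a node consists of the solutions of (2) that obey the settings on its path. This is the branching scheme of Bard and Moore [1990], with no restriction on how pairs are selected.

We also allow disjunctive cuts [Balas 1979; for BLP see Audet, Haddad and Savard 2007]. For a convex set $P$, let

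$$
C(P)=\bigcap_{\text{pairs }\pi}\overline{\operatorname{conv}}\,\{w\in P: w\text{ satisfies }\pi\}.
$$

Let $C^\rho$ denote $\rho$ applications of $C$. These operators preserve inclusion. If $P$ is the polyhedron of a node, then $C^\rho(P)$ obeys every disjunctive cut derived at that node or its ancestors with nesting depth at most $\rho$.

A tree *solves the problem at rank $\rho$* if, for the polyhedron $P$ of each leaf, the upper objective is at most the optimal value of (1) throughout $C^\rho(P)$. This covers discarding a node because it is infeasible, because its bound is no better than the incumbent, or because its relaxed optimum is feasible for (1). Rank 0 is ordinary branch and bound. A tree that solves the problem at one rank does so at all higher ranks. If (1) has an optimal solution and $m$ pairs, the complete tree, with $2^m$ leaves, solves it at rank 0.

As an example, Ben-Ayed and Blair let the lower decision maker maximize $\sum_{i=1}^{\nu}y_i$ subject to $y_i\le x_i$ and $y_i\le1-x_i$. Branch on the first of these two constraints and, where its multiplier is set to zero, on the second. One outcome is infeasible, since the two multipliers sum to at least 1. In the other two, $y_i=\min\{x_i,1-x_i\}$. Doing this for each $i$ solves the problem with fewer than $2^{\nu+1}\le2^{m/2+1}$ leaves, whatever the upper objective and the constraints on $x$.

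## 2. A Family of Easy BLP Problems

Let $G$ be a $k\times\ell$ matrix with no zero column, and let $d=(1,0,\dots,0)$. We associate a BLP problem with the system

$$
Gu\ge d,\qquad u\ge0.
\tag{3}
$$

For $r\in[0,1]^\ell$, put $Y(r)=\{y\ge0: G^Ty\le r,\ \sum_i y_i\le1\}$. The problem is

$$
\begin{aligned}
&\max_{r\in[0,1]^\ell,\ x\in Y(r)}\ d\cdot x-d\cdot y\\
&\text{where } y\text{ solves: }\max\ \{d\cdot y: y\in Y(r)\}.
\end{aligned}
\tag{4}
$$

This has the form (1), with $S$ nonempty and bounded. The upper decision maker chooses a linear program and tries to solve it better than the lower decision maker does. The optimal value is therefore 0.

The linear program underlying GSA maximizes $\tau$ times the upper objective plus $1-\tau$ times the lower objective over $S$. For (4) this is $\tau\,d\cdot x+(1-2\tau)\,d\cdot y$. If $0<\tau<1/2$, then in any optimal solution both $x$ and $y$ maximize $d$ over $Y(r)$. That solution is optimal for (4).

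Problem (4) has $k$ lower variables and $k+\ell+1$ pairs. The equations of (2) containing members of pairs are

$$
G^Ty+z=r,\qquad \textstyle\sum_i y_i+z_0=1,\qquad Gu+u_0\mathbf 1-t=d.
$$

We designate $M\ge1$ of the indices $1,\dots,\ell$ as *cells* and call the others *auxiliary*. For sets of cells $T$ and $Z$, not necessarily disjoint, let $P(T,Z)$ be the polyhedron obtained from (2) by setting

$$
y=0,\qquad u_0=0,\qquad z_q=0\ \text{ for all auxiliary } q,
\tag{5}
$$

and also $z_q=0$ for $q\in T$ and $u_q=0$ for $q\in Z$.

We call $T$ *insufficient* if no solution of (3) vanishes on all cells outside $T$. We call $Z$ *$\rho$-safe* if, for every set $R$ of at most $\rho$ cells, some solution of (3) vanishes on $Z\cup R$.

**Lemma 1**

If $T$ is insufficient and $Z$ is $\rho$-safe, then $C^\rho(P(T,Z))$ contains a point with positive upper objective value.

**Proof**

By Farkas' lemma there is $\xi\ge0$ with $d\cdot\xi>0$ and $(G^T\xi)_q\le0$ whenever $q$ is auxiliary or in $T$. Scale it so that $\sum_i\xi_i\le1$ and $G^T\xi\le\mathbf 1$. For $0\le\alpha\le1$ and a solution $u$ of (3), let $[\alpha,u]$ be the point with multipliers $u$ and

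$$
x=\alpha\xi,\quad r=z=\alpha(G^T\xi)^+,\quad y=0,\quad z_0=1,\quad u_0=0,\quad t=Gu-d,
$$

where $^+$ denotes the componentwise positive part. This point depends affinely on $(\alpha,u)$ and has objective value $\alpha\,d\cdot\xi$. It lies in $P(T,Z)$ if $u$ vanishes on $Z$. It satisfies the pair of a cell $q$ if $\alpha=0$ or $u_q=0$, and it always satisfies the pairs not belonging to cells. In particular, if $u$ vanishes on $Z$, then $[0,u]$ survives any number of applications of $C$.

We show by induction on $\rho$, for all $\rho$-safe $Z$ at once, that $C^\rho(P(T,Z))$ contains some $[\alpha,u]$ with $\alpha>0$. For $\rho=0$, take $\alpha=1$.

Let $\rho\ge1$ and $Q=C^{\rho-1}(P(T,Z))$. For each cell $q$, the set $Z\cup\{q\}$ is $(\rho-1)$-safe. By induction and preservation of inclusion, $Q$ contains a point $[\alpha_q,u^q]$ with $\alpha_q>0$ and $u^q$ vanishing on $Z\cup\{q\}$. Since $Q$ is convex and contains $[0,u^q]$, we may replace all the $\alpha_q$ by their minimum $\alpha$. Let $\bar u$ be the average of the $u^q$. For every cell $q$,

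$$
[\alpha/M,\bar u]=\frac1M\Big([\alpha,u^q]+\sum_{q'\ne q}[0,u^{q'}]\Big).
$$

Each point on the right lies in $Q$, and satisfies the pair of $q$ and all pairs not belonging to cells. Hence $[\alpha/M,\bar u]\in C(Q)$. Q.E.D.

## 3. A System of Inequalities That Is Hard to Probe

We need a system (3) with far more cells than inequalities or auxiliary variables. It must also be possible to distribute the cells between $T$ and $Z$ almost entirely by coin tosses, in an order we do not control, while $T$ stays insufficient and $Z$ stays safe.

Our system can be satisfied in many ways, called modes. The cells are grouped into blocks, and the blocks into classes. Until nearly half the cells of a block are in $T$, the block is ready for only a few modes (Lemma 3). Withholding the remaining cells of one suitable class rules out most modes (Lemma 4), and so undoes much of the progress made in all other blocks. This can be repeated until nearly all cells have been examined.

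Fix an even integer $n\ge16$ and put $\eta=1/n$. Choose a prime $p\ge2n^5$, and let

$$
D=n^5+1,\qquad K=p^D-1,\qquad L=nK^2,\qquad N=Lp^D,\qquad W=(2nK)^2+1.
$$

These numbers depend only on $n$. The one growing parameter is a positive multiple $s$ of $n^{2K}$.

- The *modes* are $j=1,\dots,K$. They index the nonzero vectors $v_1,\dots,v_K$ of $\mathbb F_p^D$.
- The *classes* are the vectors $\gamma\in\mathbb F_p^D$. Class $\gamma$ *involves* mode $j$ if $\gamma\cdot v_j\ne0$. Each mode is involved by all but $p^{D-1}$ classes.
- Each class has $L$ *blocks*, so there are $N$ blocks. If $\beta$ is the $i$th block of its class, put $w_{\beta j}=W^{ij}$ when the class involves $j$, and $w_{\beta j}=0$ otherwise.
- Each block has $s$ *tables*, each an $n\times n$ array of cells. Thus $M=Nsn^2$. A *line* is a row or column of a table.
- In each table, each mode *points* at one cell. There are $n^{2K}$ ways to assign these pointers, and each occurs equally often among the tables of each block.

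There is a variable $u_q\ge0$ for each cell and an auxiliary variable $\lambda_j\ge0$ for each mode. Abbreviate $w_{\beta j}\lambda_j$ to $\mu_{\beta j}$. The system is

$$
\sum_j\lambda_j\ge1,
\tag{6}
$$

$$
\sum_{q\in\Lambda}u_q\le\sum_{j\text{ points into }\Lambda}\mu_{\beta j}
\qquad\text{for each block }\beta\text{ and line }\Lambda\text{ in }\beta,
\tag{7}
$$

$$
\sum_{q\in\beta}u_q\ge\Big(\frac12-\eta\Big)s\sum_j\mu_{\beta j}
\qquad\text{for each block }\beta.
\tag{8}
$$

The coefficients of the cells are $0$ or $\pm1$. Those of the $\lambda_j$ are integers with at most $I=O(\log s)$ binary digits; implied constants depend on $n$. To remove them, introduce auxiliary variables $\lambda_{j,0},\dots,\lambda_{j,I-1}$ with the equations

$$
\lambda_{j,g}=\lambda_j+\sum_{g'<g}\lambda_{j,g'},
$$

each written as two inequalities. These force $\lambda_{j,g}=2^g\lambda_j$, so each positive multiple of $\lambda_j$ in (7) and (8) can be replaced by a sum of distinct new variables. The result is a system (3) in which $G$ has entries in $\{-1,0,1\}$ and no zero column. There are $2nsN=2\eta M$ lines, so

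$$
k=2\eta M+O(\log s),\qquad \ell=M+O(\log s).
\tag{9}
$$

Its solutions correspond exactly to those of (6)–(8), and we continue to use that form.

For a set $T$ of cells and a block $\beta$, let $a(\beta,T)$ be the fraction of the cells of $\beta$ that are in $T$. Let $a_j(\beta,T)$ be the fraction of the tables of $\beta$ in which $j$ points at a cell of $T$. Relative to $T$, we say that

- $\beta$ is *light* if $a(\beta,T)<\frac12-3\eta$;
- $j$ is *marked* in $\beta$ if $a_j(\beta,T)\ge\frac12-2\eta$.

**Lemma 2**

Let $X$ be a set of cells and $j$ a mode. If $a_j(\beta,X)\ge\frac12-\eta$ for every block $\beta$ whose class involves $j$, then (6)–(8) has a solution vanishing on the cells outside $X$.

**Proof**

Put $\lambda_j=1$. In each block $\beta$, put $u_q=w_{\beta j}$ at the cells of $X$ at which $j$ points. Set all other variables to zero. A line contains a positive variable only if $j$ points into it, and then only one, so (7) holds. The hypothesis gives (8). Q.E.D.

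The next lemma is the usual second moment estimate for pairwise independent sampling, as in Chor and Goldreich [1989].

**Lemma 3**

At most $n^4$ modes are marked in a light block.

**Proof**

Choose a cell of the block $\beta$ uniformly at random. Let $f_j$ be $n^2-1$ if $j$ points at that cell and $-1$ otherwise. Given the position of the cell within its table, the pointers of that table are independent and uniform. Therefore $E f_jf_{j'}=0$ for $j\ne j'$, and $Ef_j^2=n^2-1$.

Let $\chi$ be the indicator that the cell is in $T$. Then $E\chi f_j=a_j(\beta,T)-a(\beta,T)$, and Bessel's inequality gives

$$
\sum_j\big(a_j(\beta,T)-a(\beta,T)\big)^2\le(n^2-1)E\chi^2<n^2.
$$

In a light block, each marked mode contributes more than $\eta^2=n^{-2}$ to the sum. Q.E.D.

A mixture of modes may satisfy a block in which none of them is marked. The weights $W^{ij}$ prevent this from happening in many blocks of one class.

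**Lemma 4**

Let $(\lambda,u)$ solve (6)–(8) and vanish on the cells outside $T$. Suppose class $\gamma$ has $K^2$ blocks in which no mode with $\lambda_j>0$ is marked. Then $\gamma$ involves no mode with $\lambda_j>0$.

**Proof**

Suppose it does. Let $\beta$ be one of the $K^2$ blocks, and choose $j$ to maximize $\mu_{\beta j}$. Then $\mu_{\beta j}>0$, so $j$ is not marked in $\beta$. Put $\sigma=\sum_{j'\ne j}\mu_{\beta j'}$.

Adding (7) over the rows of a table shows that the variables of the table sum to at most $\mu_{\beta j}+\sigma$. If the cell at which $j$ points is outside $T$, they sum to at most $2\sigma$. Indeed, that cell has value zero, and every other cell lies in a different row or a different column. By (7), the other rows carry at most $\sigma$ in total, and so do the other columns.

Writing $a_j=a_j(\beta,T)$, we obtain from (8)

$$
\Big(\frac12-\eta\Big)\mu_{\beta j}
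\le a_j(\mu_{\beta j}+\sigma)+2(1-a_j)\sigma
\le\Big(\frac12-2\eta\Big)\mu_{\beta j}+2\sigma.
$$

Thus $\mu_{\beta j}\le2n\sigma$. By the choice of $j$, there is $j'\ne j$ with $\mu_{\beta j'}>0$ and

$$
\frac1{2nK}\le\frac{\mu_{\beta j}}{\mu_{\beta j'}}\le2nK.
\tag{10}
$$

In the $i$th block of the class, this ratio equals $W^{i(j-j')}\lambda_j/\lambda_{j'}$. Since $W>(2nK)^2$, a given set $\{j,j'\}$ satisfies (10) in at most one block of the class. There are fewer than $K^2$ such sets, a contradiction. Q.E.D.

## 4. No Branching Rule Improves the Base 2

We follow a random path down an arbitrary tree and show that it usually makes nearly $m$ free choices before it can end. Bounding the size of a tree by the free choices of an adversary is the idea of the Prover-Delayer game of Pudlák and Impagliazzo [2000].

**Theorem**

For every $0<\varepsilon<1$ there are $\delta>0$ and $m_0$ with the following property. For each $m\ge m_0$ there is a BLP problem (1) such that:

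(a) all data are in $\{-1,0,1\}$, and $S$ is nonempty and bounded;

(b) there are at most $m$ pairs and at most $\varepsilon m$ lower variables;

(c) every tree that solves the problem at a rank not exceeding $\delta m$ has at least $2^{(1-\varepsilon)m}$ leaves.

**Proof**

Choose an even $n\ge15/\varepsilon$. Take problem (4) for the system of Section 3, with $s$ the largest multiple of $n^{2K}$ for which $(1+3\eta)M\le m$. Then $M=m/(1+3\eta)-O(1)$. Part (a) holds by construction, and (b) follows from (9) when $m$ is large. Define the integers

$$
\rho=\eta s/2,\qquad h=(1-12\eta)M.
$$

For large $m$ we have $\rho\ge\delta m$ with $\delta=1/(4Nn^3)$, and $h-1\ge(1-15\eta)m\ge(1-\varepsilon)m$. It therefore suffices to show that a tree solving the problem at rank $\rho$ has at least $2^{h-1}$ leaves. Fix such a tree.

Toss an independent fair coin for each cell, and let $X$ be the set of cells showing heads. We walk down from the root, maintaining sets $T$ and $Z$ of cells and a set of *closed* classes, all initially empty. A mode is *live* if no closed class involves it. Lightness and marks refer to the current $T$. A light block is *exposed* if some live mode is marked in it, and *clean* otherwise.

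The move from an internal node depends on the pair selected there.

1. If the pair does not belong to a cell, go to the child whose setting occurs in (5).
2. If it belongs to a cell $q$ of a closed class, go to the child with $u_q=0$ and add $q$ to $Z$.
3. If it belongs to any other cell $q$, read the coin of $q$. On heads, go to the child with $z_q=0$ and add $q$ to $T$. On tails, go to the child with $u_q=0$ and add $q$ to $Z$.

After a move, the walk is *abandoned* if $|T|\ge(\frac12-5\eta)M$. Otherwise, if the number of exposed blocks has reached the integer $2\eta N$, we close one class, chosen as in Step 1 below. The walk also ends on reaching a leaf or after reading $h$ coins. The polyhedron of the current node always contains $P(T,Z)$. Steps 1 to 4 concern a walk that has not been abandoned.

*Step 1. A class can be closed so that at most $\eta N$ blocks stay exposed.*

No block is exposed initially, and a move exposes at most one new block. We may therefore assume inductively that at most $2\eta N$ blocks are exposed. Since

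$$
|T|<\Big(\frac12-5\eta\Big)M\le(1-4\eta)\Big(\frac12-3\eta\Big)M,
$$

at least $4\eta N$ blocks are light. Hence at least $2\eta N$ are clean.

Call a class *good* if it has at least $\eta L=K^2$ clean blocks. The other classes contain at most $\eta N$ clean blocks altogether. Consequently, at every stage,

$$
\text{there are at least }\eta p^D\text{ good classes.}
\tag{11}
$$

A uniformly random good class fails to involve a given mode with probability at most $p^{D-1}/(\eta p^D)=n/p$. If we close this class, an exposed block stays exposed only if the class fails to involve one of the modes marked in it. By Lemma 3, this has probability at most $n^5/p\le1/2$. Closing a class exposes no new block. So some good class leaves at most $\eta N$ exposed blocks, and we close the first such class in a fixed order.

*Step 2. There is always a live mode.*

Before the first closing, and between consecutive closings, at least $\eta N$ moves expose a block. Each such move marks a new mode in a block that is light after the move. Marks are never removed, so by Lemma 3 a block accounts for at most $n^4$ such moves. The number of closings is thus at most $n^4N/(\eta N)=n^5<D$. Some nonzero vector of $\mathbb F_p^D$ is therefore orthogonal to all closed classes.

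*Step 3. The set $T$ is always insufficient.*

Suppose $(\lambda,u)$ solves (6)–(8) and vanishes on the cells outside the current $T$. Let $J=\{j:\lambda_j>0\}$, which is nonempty by (6).

We claim that all modes of $J$ are still live. They were live initially. Suppose they were live just before class $\gamma$ was closed. At that time $\gamma$ had $K^2$ clean blocks, in which no mode of $J$ was marked. No cell of $\gamma$ has entered $T$ since, so this remains true. By Lemma 4, $\gamma$ involves no mode of $J$, and these modes stayed live when $\gamma$ was closed. The claim follows by induction on the closings.

Lemma 4 now applies to every currently good class, and shows that none of them involves a mode of $J$. By (11) there are more than $p^{D-1}$ good classes. But each mode is involved by all but $p^{D-1}$ classes, a contradiction.

*Step 4. If $X$ is balanced, the current node is not a leaf.*

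Here we call $X$ *balanced* if $a_j(\beta,X)\ge\frac12-\frac\eta2$ for all $\beta$ and $j$. Let $R$ be any set of at most $\rho$ cells, and use Step 2 to choose a live mode $j$. If the class of a block $\beta$ involves $j$, that class has not been closed. So $Z$ and $X$ are disjoint within $\beta$, and

$$
a_j\big(\beta,\,X\setminus(Z\cup R)\big)\ge\frac12-\frac\eta2-\frac\rho s=\frac12-\eta.
$$

Lemma 2 shows that $Z$ is $\rho$-safe. By Step 3 and Lemma 1, the rank $\rho$ relaxation of the current node contains a point of positive value. The optimal value is 0, so this node is not a leaf.

*Step 5. Counting the leaves.*

We use the inequality of Hoeffding [1963]: in $g$ fair tosses, the number of heads is at least $g/2+\theta$ with probability at most $\exp(-2\theta^2/g)$, and likewise for tails.

A mode points at $s$ distinct cells of each block. Thus $X$ fails to be balanced with probability at most $NK\exp(-\eta^2s/2)$.

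No coin is read twice, so the outcomes read by the walk, completed by fresh tosses if necessary, form $h$ independent fair tosses. Abandoning the walk requires at least $(\frac12-5\eta)M=h/2+\eta M$ heads among them. This has probability at most $\exp(-2\eta^2M)$.

Both probabilities are below $1/4$ for large $m$. By Step 4, the walk reads $h$ coins with probability at least $1/2$. Each sequence of $h$ outcomes has probability at most $2^{-h}$, so at least $2^{h-1}$ sequences occur. The walk is determined by the outcomes it reads. Two different sequences therefore follow the same path until their first difference, where they enter different children. Their final nodes are the roots of disjoint subtrees, each containing a leaf. Q.E.D.

Letting $\varepsilon$ decrease slowly with $m$ gives problems with $o(m)$ lower variables on which ordinary branch and bound needs $2^{m-o(m)}$ leaves. The complete tree shows that the base 2 cannot be raised. Since the Theorem concerns all trees, it covers randomized rules, rules with unlimited lookahead, and algorithms that are given an optimal solution in advance.

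A general exact method does far better on the same problems. One can list the basic feasible solutions of $B^Tu-t=d_2$, $u,t\ge0$, and for each solve the linear program in which the partners of its positive components are set to zero. This is basis enumeration in the spirit of Candler and Townsley [1982] and Buchheim [2023]. With $k\le\varepsilon m$ lower variables there are at most $\binom mk\le(e/\varepsilon)^{\varepsilon m}$ bases, which is $2^{o(m)}$ as $\varepsilon\to0$. The ratio between the smallest tree and the number of bases can thus itself be $2^{m-o(m)}$.

The proof also covers two variations.

- **Mixed integer formulation.** Only finitely many points from Lemma 1 are needed. The rank 0 bound therefore holds for branching on the 0-1 variables of the formulation of Fortuny-Amat and McCarl [1981], provided its bounding constants are large enough. Give each unfixed 0-1 variable the value $1/2$.
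- **Unique lower replies.** Subtract a sufficiently small positive vector from $d$ in (3) and (4). All solutions of (3) are preserved, and the finitely many vectors $\xi$ still have $d\cdot\xi>0$. For a generic such vector, $d$ is orthogonal to none of the finitely many possible edge directions of $Y(r)$. Parts (b) and (c) then hold with a unique lower optimum for every upper decision.

The result is asymptotic and concerns exact solution. Our $m_0$ is enormous, $\delta$ is tiny, and the positive values in Lemma 1 may be very small. We prove nothing about branching on other disjunctions, about sharing deductions between subtrees, or about unrestricted cuts; the valid inequality $d\cdot x\le d\cdot y$ solves (4) at the root. Any Kuhn-Tucker branch and bound method with a worst-case base below 2 must use some ingredient beyond those of Section 1.
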